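\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,scale=0.82]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\T}{{\mathrm T}}
\newcommand{\ee}{\mathrm e}
\newcommand{\op}[1]{\mathscr{#1}}
\newcommand{\Xs}{X_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\E}{E}

\title{Shifts alone do not make stochastic continuous-time Riccati equations as easy as deterministic ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo and Liang reduced stochastic continuous-time algebraic Riccati equations to discrete-time ones by a M\"obius transformation with a free shift. We determine how much the resulting fixed point iteration can gain, in the worst case, from a new complex shift at every step.

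Let $\theta$ be the noise level of the closed loop, that is, the convergence factor of its Lyapunov iteration, and let $d$ be the degree of the minimal polynomial of its drift. For a stabilizable and detectable equation with a positive definite stabilizing solution, the best attainable rate lies between $\theta$ and $\theta^{1/d}$. Every stable drift, wherever its eigenvalues lie, admits a noise of any level $\theta\in(0,1)$ for which no shifts beat the rate $\theta^{2/(d+1)}$. On a prescribed finite horizon, with one Wiener process and enough copies of the drift, the least relative error after $t$ steps comes arbitrarily close to the attainable value $\theta^{\lfloor t/d\rfloor}$.

For symmetric drifts of condition number at most $\kappa$, where $\kappa\ge2$, and a noise bound $\theta$ certified by a matrix of condition number at most $\chi$, the worst-case asymptotic number of steps per digit has the order $\log\kappa\,\log(\ee\chi/\theta)/\log(1/\theta)$. Without noise it is $\log\kappa$. We also find the leading constant for fixed $\theta$ as $\kappa,\chi\to\infty$.
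\end{abstract}

\section{Introduction}\label{sec:intro}

Linear-quadratic control of a system with multiplicative white noise leads to a stochastic continuous-time algebraic Riccati equation (SCARE). With normalized weights it reads
\begin{multline}\label{eq:scare}
A^{\T}X+XA+C^{\T}C+\sum_{i=1}^{r-1}A_i^{\T}XA_i\\
-\Big(XB+\sum_{i=1}^{r-1}A_i^{\T}XB_i\Big)\Big(I+\sum_{i=1}^{r-1}B_i^{\T}XB_i\Big)^{-1}\Big(B^{\T}X+\sum_{i=1}^{r-1}B_i^{\T}XA_i\Big)=0 .
\end{multline}
There are $r-1$ Wiener processes, and $r=1$ gives the deterministic equation (CARE). Guo and Liang \cite{GL} showed that a M\"obius transformation with a shift $\gamma>0$ turns \eqref{eq:scare} into
\begin{equation}\label{eq:sdare}
X=\op D_\gamma(X):=E_\gamma^{\T}\ltimes X\ltimes(I+G_\gamma\ltimes X)^{-1}\ltimes E_\gamma+H_\gamma ,
\end{equation}
where $\ltimes$ is the left semi-tensor product. They bounded the convergence rates of the fixed point and doubling iterations for \eqref{eq:sdare} by a spectral radius that depends on $\gamma$. The natural way to improve this is to vary the shift:
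\begin{equation}\label{eq:iter}
X_0=0,\qquad X_t=\op D_{\gamma_t}(X_{t-1}),\quad t=1,2,\dots .
\end{equation}
Their later RADI-type method \cite{GLradi} computes this sequence when no truncation is applied.

For CAREs, varying the shift is very effective, and it underlies the ADI and RADI methods \cite{Wach,MOR,RADI}. With the reflected closed-loop eigenvalues as shifts, the iteration terminates. For a symmetric closed loop of condition number $\kappa$, Zolotarev's shifts gain one digit in $O(\log\kappa)$ steps, whatever the dimension.

Less is known for SCAREs. When $B$ and all $B_i$ vanish, \eqref{eq:iter} is the ADI iteration for generalized Lyapunov equations of Damm \cite{Damm08} and Benner and Breiten \cite{BB}. Shift selection is discussed in these papers and in \cite{GLradi}, and the constant-shift iteration is compared with other solvers in \cite{HKLL}. Methods that solve a whole Lyapunov equation at each step are analyzed in \cite{Guo01,Damm04,SSS}. Their rate is governed by the quantity that we call the noise level. We know of no earlier sharp lower bound that holds for all shift sequences in \eqref{eq:iter}. The obstacle is that the linearized steps do not commute, so the error is no longer a rational function of one matrix.

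We prove such bounds for stabilizable and detectable equations. The shifts may be complex and may be chosen with full knowledge of the equation, so adaptive and randomized rules are covered. Let $\theta$ be the noise level and $d$ the degree of the minimal polynomial of the closed-loop drift.
\begin{enumerate}
\item If the stabilizing solution is positive definite, the optimal rate lies in $[\theta,\theta^{1/d}]$ (Theorem~\ref{thm:general}).
\item For \emph{every} stable drift and every $\theta\in(0,1)$, some noise makes the optimal rate at least $\theta^{2/(d+1)}$ (Theorem~\ref{thm:same}). If the horizon is prescribed and the drift may be repeated along the diagonal, one Wiener process makes the error bound $\theta^{\lfloor t/d\rfloor}$ sharp (Theorem~\ref{thm:exact}). So in the worst case the number of eigenvalues matters and their location does not.
\item The location matters again if the drift is symmetric and the noise bound is certified by a matrix of condition number at most $\chi$. For $\kappa\ge2$ we determine the worst-case convergence exponent up to absolute constants (Theorem~\ref{thm:law}). For fixed $\theta$ and $\kappa,\chi\to\infty$, each factor $\theta$ in the error costs
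\[
(1+o(1))\,\pi^{-2}\log\kappa\,\log\chi
\]
steps in the worst case. This is the cost of a complete deterministic ADI solve to accuracy $1/\chi$.
\end{enumerate}

Several ideas come from elsewhere. The vectors in Lemma~\ref{lem:bessel} are Takenaka--Malmquist coefficients, whose role in deterministic ADI is explained in \cite{MOR}. The orthogonality argument in Theorem~\ref{thm:exact} is in the style of the resisting oracles of \cite{NY}. The conclusion that eigenvalues do not control convergence has a well-known analogue for GMRES \cite{GPS}.

Section~\ref{sec:iter} reduces \eqref{eq:iter} to a linear recursion. Section~\ref{sec:general} treats arbitrary drifts, and Section~\ref{sec:sym} treats symmetric ones. Section~\ref{sec:concl} describes the scope of the bounds.

\subsection{Notations}

The coefficients of a SCARE are real, while vectors, shifts and iterates may be complex. We write $X^*$, $X^\dagger$, $\|X\|$ and $\rho(X)$ for the conjugate transpose, pseudoinverse, spectral norm and spectral radius, and $\preceq$ for the order of Hermitian matrices. A matrix is \emph{stable} if its eigenvalues have negative real parts. A linear operator $\op T$ on Hermitian matrices is \emph{positive} if it preserves $\succeq0$, and then $\|\op T\|=\|\op T(I)\|$. Logarithms are natural, and $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

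If $g\ge0$ is even and nonincreasing on $[0,\infty)$, then for $\tau>0$ and $s\in\mathbb R$,
\begin{equation}\label{eq:lattice}
\sum_{k\in\mathbb Z}g(s+k\tau)\le g(0)+\frac1\tau\int_{\mathbb R}g .
\end{equation}
To see this, integrate over the superlevel sets of $g$. They are intervals, and an interval of length $\ell$ contains at most $1+\ell/\tau$ of the points $s+k\tau$.

\section{The shifted iteration}\label{sec:iter}

Let $A,A_i\in\mathbb R^{n\times n}$, $B,B_i\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{l\times n}$. Every SCARE below satisfies the two standing hypotheses of \cite{GL}.
\begin{enumerate}
\item[(S)] Stabilizability: for some $F$, the system with drift $A+BF$ and noise matrices $A_i+B_iF$ is mean-square stable.
\item[(D)] Detectability: for some $\Gamma$, the system with drift $A+\Gamma C$ and noise matrices $A_i$ is mean-square stable.
\end{enumerate}
Then \eqref{eq:scare} has a unique stabilizing solution $\Xs\succeq0$ \cite[Theorem~5.6.15]{DMS}. Put
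\[
P=I+\sum_iB_i^{\T}\Xs B_i,\qquad F_\star=-P^{-1}\Big(B^{\T}\Xs+\sum_iB_i^{\T}\Xs A_i\Big).
\]
The closed loop has the \emph{drift} $M=A+BF_\star$ and the noise matrices $N_i=A_i+B_iF_\star$. Define
\[
\op L(S)=-(M^{\T}S+SM),\qquad \op N(S)=\sum_iN_i^{\T}SN_i,\qquad \theta_\star=\rho(\op L^{-1}\op N).
\]
We call $\theta_\star$ the \emph{noise level}. We use the standard equivalence of three properties \cite{Damm04}: the system $(M,N_i)$ is mean-square stable; $M$ is stable and $\theta_\star<1$; and $\op L(Y)-\op N(Y)=I$ for some $Y\succ0$. For stable $M$ the operator $\op L^{-1}$ is positive.

\subsection{Variational form of the M\"obius step}

A \emph{shift} is a number $\gamma\in\mathbb C$ with $\re\gamma>0$. Put $s=\sqrt{2\re\gamma}$. Given $\xi\in\mathbb C^n$, call $(x,u)$ \emph{admissible} if
\[
\gamma x-Ax-Bu=s\xi .
\]
The admissible pairs are parametrized by $y=u-F_\star x\in\mathbb C^m$, through $x=(\gamma I-M)^{-1}(s\xi+By)$. Each pair defines $r$ \emph{successors} of $\xi$:
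\[
\xi_0=s^{-1}(\bar\gamma x+Ax+Bu),\qquad \xi_i=A_ix+B_iu\quad(1\le i<r).
\]
For Hermitian $X$ let
\[
q_X(x,u)=\|Cx\|^2+\|u\|^2+2\re x^*X(Ax+Bu)+\sum_{i\ge1}(A_ix+B_iu)^*X(A_ix+B_iu).
\]
Expanding the two squares gives $\xi_0^*X\xi_0-\xi^*X\xi=2\re x^*X(Ax+Bu)$. Hence
\begin{equation}\label{eq:step}
\|Cx\|^2+\|u\|^2+\sum_{i=0}^{r-1}\xi_i^*X\xi_i=\xi^*X\xi+q_X(x,u).
\end{equation}

\begin{definition}\label{def:D}
For $X\succeq0$, the matrix $\op D_\gamma(X)\succeq0$ is defined by letting $\xi^*\op D_\gamma(X)\xi$ be the minimum of \eqref{eq:step} over the admissible pairs.
\end{definition}

The left side of \eqref{eq:step} is a nonnegative Hermitian form in $(\xi,y)$. So the minimum exists and is a Hermitian form in $\xi$.

This definition extends \eqref{eq:sdare}. Let $\gamma>0$, let $A_\gamma=A-\gamma I$ be nonsingular, and put $Z=CA_\gamma^{-1}B$. The cost $\|Cx\|^2+\|u\|^2$ is smallest at
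\[
x_\circ=-s(A_\gamma+BZ^{\T}C)^{-1}\xi,\qquad u_\circ=Z^{\T}Cx_\circ .
\]
For $u=u_\circ+(I+Z^{\T}Z)^{-1/2}z$ it equals $\xi^*H_\gamma\xi+\|z\|^2$. Since $\xi_0=sx-\xi$, the stack of $-\xi_0,\dots,-\xi_{r-1}$ equals $E_\gamma\xi+B_\gamma z$ after a permutation of rows, with $B_\gamma B_\gamma^{\T}=G_\gamma$. Here $E_\gamma,G_\gamma,H_\gamma$ are the matrices of \cite[Lemma~3.1]{GL}. Minimizing over $z$ gives \eqref{eq:sdare}.

The right side of \eqref{eq:step} gives the link with \cite{GLradi}. After completing the square in $u$, the form $q_X$ is the running cost of the residual equation at $X$. Thus $\op D_\gamma(X)-X$ is the matrix $H_\gamma$ of that equation, which is the RADI-type correction.

\subsection{Reduction to a linear recursion}

Put
\[
R_\gamma=\sqrt{2\re\gamma}\,(\gamma I-M)^{-1},\qquad K_\gamma=(\bar\gamma I+M)(\gamma I-M)^{-1}.
\]
Congruence by $\gamma I-M$ verifies that
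\begin{equation}\label{eq:cayley}
S=K_\gamma^*SK_\gamma+R_\gamma^*\op L(S)R_\gamma
\end{equation}
for all Hermitian $S$. Define the positive operators
\[
\op T_\gamma(S)=K_\gamma^*SK_\gamma+R_\gamma^*\op N(S)R_\gamma,\qquad \op T_{[t]}=\op T_{\gamma_t}\cdots\op T_{\gamma_1}.
\]
For $\gamma>0$, the rate in \cite[Theorem~3.2]{GL} is $\rho(\op T_\gamma)$. We abbreviate $K_j=K_{\gamma_j}$ and $R_j=R_{\gamma_j}$. The next lemma is a two-sided version of \cite[Theorem~2.1(3)]{GL} for varying shifts.

\begin{lemma}\label{lem:sandwich}
There is a constant $c\ge1$, depending only on the equation, such that for all shifts and all $t$,
\[
\op T_{[t]}(\Xs)\preceq\Xs-X_t\preceq c\,\op T_{[t]}(\Xs).
\]
If $B$ and all $B_i$ vanish, one can take $c=1$.
\end{lemma}

\begin{proof}
Grow an $r$-ary tree of depth $t$ from a vector $\xi$. At each inner node choose an admissible pair and pass the successors to the children. Use $\gamma_t$ at the root, $\gamma_{t-1}$ on the next level, and so on. Let $\mathbf y$ collect the parameters $y$ of the inner nodes. Every vector in the tree is linear in $(\xi,\mathbf y)$.

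Let $J$ be the sum of $\|Cx\|^2+\|u\|^2$ over the inner nodes, and let $\ell_X(\xi,\mathbf y)$ be the sum of $\zeta^*X\zeta$ over the leaf vectors $\zeta$. Definition~\ref{def:D} gives $\xi^*X_t\xi=\min_{\mathbf y}J$. Summing \eqref{eq:step} over the inner nodes gives
\begin{equation}\label{eq:tree}
J+\ell_X(\xi,\mathbf y)=\xi^*X\xi+\sum q_X(x,u)
\end{equation}
for every Hermitian $X$. By \eqref{eq:scare} we have $q_{\Xs}(x,u)=y^*Py$, so
\begin{equation}\label{eq:max}
\xi^*(\Xs-X_t)\xi=\max_{\mathbf y}\Big(\ell_{\Xs}(\xi,\mathbf y)-\sum y^*Py\Big).
\end{equation}
For $y=0$ the successors of $\xi$ are $K_\gamma\xi$ and $N_iR_\gamma\xi$. Thus $\ell_{\Xs}(\xi,0)=\xi^*\op T_{[t]}(\Xs)\xi$, which proves the lower bound. If $B$ and all $B_i$ vanish, the leaves do not depend on $\mathbf y$ and equality holds.

For the upper bound, (D) provides $Y\succ0$ with
\[
(A+\Gamma C)^{\T}Y+Y(A+\Gamma C)+\sum_iA_i^{\T}YA_i=-I .
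\]
With $z=Y\Gamma Cx-(YB+\sum_iA_i^{\T}YB_i)u$ we get
\[
q_{-\varepsilon Y}(x,u)=\|Cx\|^2+\|u\|^2+\varepsilon\Big(\|x\|^2+2\re x^*z-\sum_iu^*B_i^{\T}YB_iu\Big).
\]
Now $\|x\|^2+2\re x^*z\ge-\|z\|^2$, and $z$ is linear in $(Cx,u)$. So $q_{-\varepsilon Y}\ge0$ for some $\varepsilon>0$. Choose $\delta>0$ with $\delta\Xs\preceq\varepsilon Y$.

Take $\xi=0$ in \eqref{eq:tree}. The choice $X=-\varepsilon Y$ gives $J\ge\delta\,\ell_{\Xs}(0,\mathbf y)$. The choice $X=\Xs$ then gives $\sum y^*Py\ge(1+\delta)\ell_{\Xs}(0,\mathbf y)$. Finally, $\ell_{\Xs}^{1/2}$ is a seminorm. With $a=\ell_{\Xs}(\xi,0)^{1/2}$ and $b=\ell_{\Xs}(0,\mathbf y)^{1/2}$, the expression maximized in \eqref{eq:max} is at most
\[
(a+b)^2-(1+\delta)b^2\le(1+1/\delta)\,a^2 .\qedhere
\]
\end{proof}

In particular $0\preceq X_t\preceq\Xs$. We define the \emph{relative error} and the \emph{optimal rate} by
\[
e_t=\min\{e\ge0:\Xs-X_t\preceq e\Xs\},\qquad
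\varrho=\inf_{(\gamma_t)}\ \limsup_{t\to\infty}\|\Xs-X_t\|^{1/t}.
\]
Thus $e_t$ is the largest relative error of the optimal cost over all initial states. If $\lambda$ is the least positive eigenvalue of $\Xs\ne0$, then $\lambda e_t\le\|\Xs-X_t\|\le\|\Xs\|e_t$.

\begin{lemma}\label{lem:cycle}
Let $0<\theta<1$, $S\succeq0$ and $\op N(S)\preceq\theta\op L(S)$. For any shifts, with $K_{[t]}=K_1\cdots K_t$,
\[
\op T_{[t]}(S)\preceq\theta S+(1-\theta)K_{[t]}^*SK_{[t]}\preceq S .
\]
\end{lemma}

\begin{proof}
Since $\op L(S)\succeq0$, identity \eqref{eq:cayley} gives $K_\gamma^*SK_\gamma\preceq S$, and the second inequality follows. The first is trivial for $t=0$. If it holds for $t-1$, then $\op N(\op T_{[t-1]}(S))\preceq\op N(S)\preceq\theta\op L(S)$. Hence
\[
\op T_{[t]}(S)\preceq\theta K_t^*SK_t+(1-\theta)K_{[t]}^*SK_{[t]}+\theta R_t^*\op L(S)R_t ,
\]
and \eqref{eq:cayley} completes the induction.
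\end{proof}

Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial of $M$, with multiplicity. The \emph{eigenvalue shifts} are $-\bar\lambda_1,\dots,-\bar\lambda_d$, repeated periodically. For these shifts any $d$ consecutive matrices $K_j$ have product zero.

\begin{theorem}[Range of the optimal rate]\label{thm:general}
Assume {\rm(S)} and {\rm(D)}.
\begin{enumerate}
\item The eigenvalue shifts give $\limsup_t\|\Xs-X_t\|^{1/t}\le\theta_\star^{1/d}$.
\item If $\Xs\succ0$, there is $c_0>0$ such that $\|\Xs-X_t\|\ge c_0\theta_\star^t$ for all shifts and all $t\ge1$. Hence $\theta_\star\le\varrho\le\theta_\star^{1/d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1 take $\theta\in(\theta_\star,1)$ and $S=\sum_{k\ge0}(\theta^{-1}\op L^{-1}\op N)^k\op L^{-1}(I)\succ0$. Then $\theta\op L(S)-\op N(S)=\theta I$. Applying Lemma~\ref{lem:cycle} to each period gives $\op T_{[t]}(S)\preceq\theta^{\lfloor t/d\rfloor}S$. Use Lemma~\ref{lem:sandwich} and let $\theta\downarrow\theta_\star$.

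For item 2, the Krein--Rutman theorem gives a nonzero $S\succeq0$ with $\op N(S)=\theta_\star\op L(S)$. Scale it so that $S\preceq\Xs$. By \eqref{eq:cayley},
\[
\op T_\gamma(S)=\theta_\star S+(1-\theta_\star)K_\gamma^*SK_\gamma\succeq\theta_\star S .
\]
Lemma~\ref{lem:sandwich} now gives $\Xs-X_t\succeq\theta_\star^tS$.
\end{proof}

For $r=1$, Lemma~\ref{lem:sandwich} recovers termination after $d$ steps. By item 2, when $\Xs\succ0$ any positive noise level excludes both termination and superlinear convergence.

\section{Arbitrary drift}\label{sec:general}

The bound $\theta_\star^{1/d}$ spends one step on each eigenvalue, even if the eigenvalues nearly coincide. We show that this cannot be avoided in general.

\subsection{Equations with a prescribed closed loop}

\begin{lemma}\label{lem:realize}
Let $M$ be real and stable, let $0\ne V\in\mathbb R^{n\times l}$, and put $S=\op L^{-1}(VV^{\T})$. Let $U_i\in\mathbb R^{n\times l}$ satisfy $\sum_iU_i^{\T}SU_i=I$. For $0<\theta<1$ and $0\le\beta<\sqrt{1-\theta}$, the SCARE with
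\[
B=\beta S^\dagger V,\quad A=M+\beta BV^{\T},\quad C=\sqrt{1-\theta-\beta^2}\,V^{\T},\quad A_i=\sqrt\theta\,U_iV^{\T},\quad B_i=0
\]
satisfies {\rm(S)} and {\rm(D)}. It has $\Xs=S$, drift $M$, noise matrices $N_i=A_i$ and noise level $\theta$. Moreover $\op N(S)=\theta\op L(S)$.
\end{lemma}

\begin{proof}
Put $N_i=A_i$. Then $\op N(S)=\theta VV^{\T}$, so $S$ is an eigenvector of $\op L^{-1}\op N$ with eigenvalue $\theta$. Also $\op N(I)\preceq c_1VV^{\T}$ for some $c_1$, so $(\op L^{-1}\op N)^k(I)\preceq c_1\theta^{k-1}S$. Hence the spectral radius is $\theta$, and $(M,N_i)$ is mean-square stable. Since $A-M$ is a left multiple of $C$, condition (D) holds.

The range of the Gramian $S$ contains that of $V$, so $SB=\beta V$. At $X=S$, the left side of \eqref{eq:scare} is
\[
\big[(-1+2\beta^2)+(1-\theta-\beta^2)+\theta-\beta^2\big]VV^{\T}=0 .
\]
The associated feedback is $-\beta V^{\T}$, and it gives the drift $M$. So (S) holds and $S$ is the stabilizing solution.
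\end{proof}

The theorems below use $\beta=0$, for which Lemma~\ref{lem:sandwich} is an equality. Their lower bounds are proved for $\op T_{[t]}(S)$, so they hold unchanged for the nonlinear equations with $\beta>0$.

For the rest of this section, fix a real stable $M$ whose minimal polynomial has degree $d$. Fix also a real vector $v$ such that $v,M^{\T}v,\dots,(M^{\T})^{d-1}v$ are independent. Such a vector exists, and $S=\op L^{-1}(vv^{\T})$ has rank $d$. For a shift sequence, put
\[
w_{j,t}=K_t^*\cdots K_{j+1}^*R_j^*v,\qquad 1\le j\le t .
\]

\begin{lemma}\label{lem:bessel}
The following hold for all shifts.
\begin{enumerate}
\item If $S_0=S$ and $S_t=K_t^*S_{t-1}K_t+b_tR_t^*vv^{\T}R_t$ with scalars $b_t$, then $S-S_t=\sum_{j=1}^t(1-b_j)w_{j,t}w_{j,t}^*$.
\item $\sum_{j=1}^tw_{j,t}w_{j,t}^*=S-K_{[t]}^*SK_{[t]}\preceq S$.
\item The vectors $w_{j,t}$ with $p<j\le t\le p+k$ span a space of dimension at most $k$.
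\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:cayley}, $S-S_t=K_t^*(S-S_{t-1})K_t+(1-b_t)R_t^*vv^{\T}R_t$. This gives item 1, and item 2 is the case $b_t\equiv0$. In item 3 we have $w_{j,t}^*=v^{\T}f(M)$, where $f(z)$ is a polynomial of degree less than $k$ divided by $\prod_{i=p+1}^{p+k}(\gamma_i-z)$. Such functions form a space of dimension $k$.
\end{proof}

\subsection{Lower bounds for all shift sequences}

In the first construction the noise spreads the error evenly over $d$ directions, while each shift acts on only one.

\begin{theorem}[A slow noise for every drift]\label{thm:same}
Let $M\in\mathbb R^{n\times n}$ be stable with minimal polynomial of degree $d$, and let $0<\theta<1$. Let $\rho_d\in(0,1)$ solve
\[
\rho_d^{-1}+\rho_d^{-2}+\dots+\rho_d^{-d}=d/\theta .
\]
There is a SCARE of order $n$ satisfying {\rm(S)} and {\rm(D)}, with drift $M$, noise level $\theta$, $d$ Wiener processes and $C$ of rank one, such that for all shifts and all $t$,
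\[
e_t\ge\theta\rho_d^{\,t}\ge\theta^{\,1+2t/(d+1)} .
\]
Its optimal rate is exactly $\rho_d$, and the eigenvalue shifts attain it.
\end{theorem}

\begin{proof}
Write $S^\dagger=\sum_{i=1}^dh_ih_i^{\T}$ with real $h_i$, and set $\varphi(X)=\tr(S^\dagger X)/d$. Then $\varphi(S)=1$, so Lemma~\ref{lem:realize} applies with $V=v$ and $U_i=h_i/\sqrt d$. It gives
\[
\op N(X)=\theta\varphi(X)\,vv^{\T}.
\]
Let $S_t=\op T_{[t]}(S)$ and $\varphi_t=\varphi(S_t)$. Lemma~\ref{lem:sandwich} gives $e_t\ge\varphi_t$. By Lemma~\ref{lem:bessel}(1),
\begin{equation}\label{eq:renewal}
1-\varphi_t=\sum_{j=1}^t\alpha_{j,t}(1-\theta\varphi_{j-1}),\qquad \alpha_{j,t}=\frac1d\,w_{j,t}^*S^\dagger w_{j,t}.
\end{equation}
The inequality $ww^*\preceq S$ implies $w^*S^\dagger w\le1$. So Lemma~\ref{lem:bessel}(2) yields
\begin{equation}\label{eq:weights}
0\le\alpha_{j,t}\le\frac1d,\qquad \sum_j\alpha_{j,t}\le1 .
\end{equation}

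Define a comparison sequence by $a_t=1/\theta$ for $t<0$ and
\begin{equation}\label{eq:rec}
a_t=\frac\theta d\,(a_{t-1}+\dots+a_{t-d}),\qquad t\ge0 .
\end{equation}
Then $a_0=1$, and $a_t-a_{t-1}=\frac\theta d(a_{t-1}-a_{t-d-1})$ for $t\ge1$. By induction the sequence is nonincreasing.

We claim that $\varphi_t\ge a_t$ for $t\ge0$. This holds at $t=0$. Suppose that it holds before $t$. The numbers $1-\theta a_{j-1}$ are nonnegative, nondecreasing in $j$, and zero for $j\le0$. Under the constraints \eqref{eq:weights}, their weighted sum is largest when the last $d$ indices have weight $1/d$. Hence \eqref{eq:renewal} gives
\[
1-\varphi_t\le\frac1d\sum_{j=t-d+1}^t(1-\theta a_{j-1})=1-a_t ,
\]
which proves the claim.

The arithmetic--geometric mean inequality gives $1/\theta\ge\rho_d^{-(d+1)/2}$, that is, $\rho_d\ge\theta^{2/(d+1)}$. In particular $\theta\rho_d^{\,t}\le1/\theta=a_t$ for $-d\le t<0$. The sequence $\theta\rho_d^{\,t}$ also satisfies \eqref{eq:rec}, so $a_t\ge\theta\rho_d^{\,t}$ for all $t\ge0$. This proves the lower bound.

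Now take the eigenvalue shifts and $t\ge d$. Then $w_{j,t}=0$ for $j\le t-d$, and $\sum_{j>t-d}w_{j,t}w_{j,t}^*=S$. By \eqref{eq:weights}, the last $d$ weights all equal $1/d$. Thus $\varphi_t$ satisfies \eqref{eq:rec} for $t\ge d$, and $\varphi_t=O(\rho_d^{\,t})$. Finally,
\[
S_t=\theta\sum_{j>t-d}\varphi_{j-1}w_{j,t}w_{j,t}^*=O(\rho_d^{\,t}),
\]
and Lemma~\ref{lem:sandwich} finishes the proof.
\end{proof}

For instance, let $M$ be symmetric with $n$ distinct eigenvalues in $[-1.01,-1]$. Without noise, one step with $\gamma=1$ reduces the linearized error by a factor below $10^{-4}$. With the noise above and $\theta=1/2$, every strategy needs asymptotically at least $(n+1)/2$ steps per bit. The matrix $S$ is then ill conditioned and the noise matrices have large norm. Section~\ref{sec:sym} quantifies this dependence.

The doubling iterate $H_k$ of \cite{GL} is $X_{2^k}$ for a constant shift. On the equation of Theorem~\ref{thm:same}, the rate in \cite[Theorem~3.2]{GL} is therefore at least $\theta^{2/(d+1)}$ for every $\gamma$. Even the relative error $\theta^2$ requires $2^k\ge(d+1)/2$, so the order $r^{2^k}n$ of the doubling matrices is at least exponential in $d$.

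The second construction closes the remaining factor of two in the exponent.

\begin{theorem}[Exact bound on a finite horizon]\label{thm:exact}
Let $M$, $d$ and $\theta$ be as in Theorem~\ref{thm:same}. Let $T\in\mathbb N$ and $0<\eta<1$. For some $\nu$ there is a SCARE satisfying {\rm(S)} and {\rm(D)}, with drift $I_\nu\otimes M$, noise level $\theta$ and one Wiener process, such that:
\begin{enumerate}
\item all shifts give $e_t\ge(1-\eta)\,\theta^{\lfloor t/d\rfloor}$ for $0\le t\le T$;
\item the eigenvalue shifts give $e_t\le\theta^{\lfloor t/d\rfloor}$ for all $t$.
\end{enumerate}
If item 1 is required for just one prescribed shift sequence, one can take $\eta=0$ and $\nu=2(\lfloor T/d\rfloor+1)$.
\end{theorem}

\begin{proof}
We first build the equation. Let $k=\lfloor T/d\rfloor$, and choose $\delta\in(0,1)$ with $(1-\delta)^{k+1}\ge1-\eta$. The set
\[
\Sigma=\{h\in S\mathbb C^n:h^*Sh=1\}
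\]
is compact. Choose a finite set $\Sigma_0\subset\Sigma$ such that each $g\in\Sigma$ has an $h\in\Sigma_0$ with $(h-g)^*S(h-g)\le\delta$.

To each word $(h_0,\dots,h_k)\in\Sigma_0^{k+1}$ attach a chain of $k+1$ copies of $\mathbb C^n$, indexed modulo $k+1$. Each copy has drift $M$. The noise matrix maps copy $i$ to copy $i-1$ by $\sqrt\theta\,h_{i-1}v^{\T}$. Take the direct sum over all words. Its noise matrix has the form $N=\sqrt\theta\,U(I\otimes v)^{\T}$ with $U^*(I\otimes S)U=I$.

To obtain real coefficients, double the number of copies and replace $U$ by
\[
\begin{bmatrix}\re U&-\im U\\ \im U&\re U\end{bmatrix}
=(\Omega\otimes I)^*\begin{bmatrix}U&0\\0&\bar U\end{bmatrix}(\Omega\otimes I),
\qquad \Omega=\frac1{\sqrt2}\begin{bmatrix}1&\mathrm i\\1&-\mathrm i\end{bmatrix}.
\]
Lemma~\ref{lem:realize}, with $V=I_\nu\otimes v$ and $\beta=0$, gives a SCARE with $\Xs=I_\nu\otimes S$. Item 2 follows from Lemmas~\ref{lem:sandwich} and~\ref{lem:cycle}.

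For item 1, note that the unitary matrix $\Omega\otimes I$ commutes with the drift and with $\Xs$. So we may compute $\op T_{[t]}(\Xs)$ in the complex coordinates, with noise operator $X\mapsto N^*XN$ on the first half. There it stays block diagonal. Within one chain, let $S_t^{(i)}$ be its $i$th block, and put $\varphi_t^{(i)}=h_i^*S_t^{(i)}h_i$. Then $0\le\varphi_t^{(i)}\le e_t$, and
\[
S_t^{(i)}=K_t^*S_{t-1}^{(i)}K_t+\theta\varphi_{t-1}^{(i-1)}R_t^*vv^{\T}R_t .
\]
Lemma~\ref{lem:bessel} gives
\begin{equation}\label{eq:chain}
\varphi_t^{(i)}=\Big(1-\sum_{j=1}^t\alpha_j\Big)+\sum_{j=1}^t\alpha_j\,\theta\varphi_{j-1}^{(i-1)},
\qquad \alpha_j=|w_{j,t}^*h_i|^2,\qquad\sum_{j=1}^t\alpha_j\le1 .
\end{equation}

Now let the shifts be given. We select a chain on which they do badly. By Lemma~\ref{lem:bessel}(3), for each $i=0,\dots,k$ the vectors $w_{j,t}$ with $id<j\le t<(i+1)d$ span at most $d-1$ dimensions. Since $S$ has rank $d$, some $g_i\in\Sigma$ is orthogonal to all of them. Let $h_i\in\Sigma_0$ approximate $g_i$ as above, and consider the chain of the word $(h_0,\dots,h_k)$. For $t<(i+1)d$, Lemma~\ref{lem:bessel}(2) gives
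\begin{equation}\label{eq:leak}
\sum_{id<j\le t}\alpha_j=\sum_{id<j\le t}|w_{j,t}^*(h_i-g_i)|^2\le\delta .
\end{equation}

We show by induction on $i$ that
\begin{equation}\label{eq:claim}
\varphi_t^{(i)}\ge(1-\delta)^{i+1}\theta^i\qquad\text{for }0\le t<(i+1)d .
\end{equation}
For $i=0$ this follows from \eqref{eq:chain} and \eqref{eq:leak}. Let $i\ge1$ and $b=(1-\delta)^i\theta^i\le1$. For $j\le id$, the induction hypothesis gives $\theta\varphi_{j-1}^{(i-1)}\ge b$. Dropping the terms with $j>id$ from the second sum in \eqref{eq:chain}, we get
\[
\varphi_t^{(i)}\ge b\Big(1-\sum_{id<j\le t}\alpha_j\Big)\ge(1-\delta)b .
\]
This proves \eqref{eq:claim}. Taking $i=\lfloor t/d\rfloor$ proves item 1.

For one prescribed sequence, keep only the chain with $h_i=g_i$ and its conjugate. The same argument then works with $\delta=0$.
\end{proof}

Item 1 pays for covering all shift sequences with a very large $\nu$. The last sentence of the theorem shows that this is unnecessary for shifts fixed in advance from $M$.

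\section{Symmetric drift}\label{sec:sym}

Rescaling time, we may assume that a symmetric drift of condition number at most $\kappa$ has its spectrum in $[-\kappa,-1]$. By Theorem~\ref{thm:same}, the numbers $\kappa$ and $\theta_\star$ alone cannot keep the rate away from $1$. A third parameter is needed.

\begin{definition}
Let $\kappa>1$, $0<\theta<1$ and $\chi\ge1$. The class $\mathcal E(\kappa,\theta,\chi)$ consists of the SCAREs, of any order and with any number of Wiener processes, that satisfy (S) and (D), have a symmetric drift with spectrum in $[-\kappa,-1]$, and admit a matrix $S$ with
\[
I\preceq S\preceq\chi I,\qquad\op N(S)\preceq\theta\op L(S).
\]
\end{definition}

Such an $S$ certifies that $\theta_\star\le\theta$. In all our lower bound examples, $S$ is a multiple of $\Xs$ and $\theta_\star=\theta$.

\subsection{Coercive noise}

For $\chi=1$ the condition reads $\sum_iN_i^{\T}N_i\preceq-2\theta M$. This is the usual form of coercivity for stochastic parabolic equations.

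\begin{theorem}[Zolotarev-type bounds for coercive noise]\label{thm:coercive}
Let $\kappa>1$, $0<\theta<1$ and $L=\log\kappa$.
\begin{enumerate}
\item Let the numbers $\log\gamma_t$ be independent, each with density $1/(L+4)$ on $[0,L]$ and with atoms of mass $2/(L+4)$ at $0$ and $L$. For every equation in $\mathcal E(\kappa,\theta,1)$, almost surely
\[
\limsup_{t\to\infty}\|\Xs-X_t\|^{1/t}\le1-\frac{4(1-\theta)}{L+4}.
\]
\item For every $n$, the class $\mathcal E(\kappa,\theta,1)$ contains an equation of order $n$, with one Wiener process, noise level $\theta$ and $\Xs=I$, such that for all shifts and all $t$,
\[
\|\Xs-X_t\|\ge\theta^{t/n}\exp\Big(-\frac{4t\arccos^2\sqrt\theta}{L}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $f(x)=\sech^2(x/2)$. For $a>0$,
\begin{equation}\label{eq:sech}
1-\Big|\frac{\bar\gamma-a}{\gamma+a}\Big|^2=\frac{4a\re\gamma}{|\gamma|^2+a^2+2a\re\gamma}\le f(\log a-\log|\gamma|),
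\end{equation}
with equality for real $\gamma$.

Consider item 1. For $x\in[0,L]$ let $u=\tanh(x/2)$ and $u'=\tanh((L-x)/2)$. Then
\[
(L+4)\E f(x-\log\gamma)=2(u+1-u^2)+2(u'+1-u'^2)\ge4 .
\]
Lemma~\ref{lem:cycle} gives $\op T_\gamma(I)\preceq I-(1-\theta)(I-K_\gamma^2)$. Hence $\E\op T_\gamma(I)\preceq\mu I$, where $\mu$ is the asserted rate. By independence and positivity, $\E\op T_{[t]}(I)\preceq\mu^tI$. For every $\mu'>\mu$, the series $\sum_t\mu'^{-t}\tr\op T_{[t]}(I)$ has finite expectation and so converges almost surely. Lemma~\ref{lem:sandwich} gives the assertion.

For item 2, let $\log a_i=(i-\frac12)L/n$ and $M=-\diag(a_1,\dots,a_n)$. Apply Lemma~\ref{lem:realize} with $V=(-2M)^{1/2}$, $S=I$ and $U_1=I$. The matrix $\op T_{[t]}(I)$ is diagonal. By \eqref{eq:sech}, a step with shift $\gamma$ multiplies its $i$th entry by at least $\exp(-g(\log a_i-\log|\gamma|))$, where
\[
g(x)=-\log\big(1-(1-\theta)f(x)\big).
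\]
The largest entry is at least the geometric mean of all entries. So \eqref{eq:lattice} gives
\[
\|\op T_{[t]}(I)\|\ge\exp\Big(-t\Big(\frac{g(0)}n+\frac1L\int_{\mathbb R}g\Big)\Big).
\]
Here $g(0)=\log(1/\theta)$. To evaluate the integral, put $\zeta=1-\theta$ and substitute $u=\tanh(x/2)$:
\[
\frac{\mathrm d}{\mathrm d\zeta}\int_{\mathbb R}g=2\int_{-1}^1\frac{\mathrm du}{1-\zeta+\zeta u^2}=\frac{4\arcsin\sqrt\zeta}{\sqrt{\zeta(1-\zeta)}} .
\]
The integral of $g$ vanishes at $\zeta=0$, so it equals $4\arcsin^2\sqrt\zeta=4\arccos^2\sqrt\theta$.
\end{proof}

For large $\kappa$, the worst optimal rate in this class is thus $\exp(-c/\log\kappa)$ with $c$ asymptotically between $4(1-\theta)$ and $4\arccos^2\sqrt\theta$. The ratio of these constants is at most $\pi^2/4$ and tends to $1$ as $\theta\to1$. As $\theta\to0$, the second tends to Zolotarev's constant $\pi^2$ for the deterministic problem. Letting $\kappa\to\infty$ with $n$ fixed in item 2 also shows that the exponent $1/d$ in Theorem~\ref{thm:general} cannot be increased.

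\subsection{The worst-case exponent}

Define
\[
W_t=\sup_{\mathcal E(\kappa,\theta,\chi)}\ \inf_{\gamma_1,\dots,\gamma_t}\|\op T_{[t]}\|,\qquad
\sigma(\kappa,\theta,\chi)=-\lim_{t\to\infty}\frac{\log W_t}t .
\]
The shifts are chosen after the equation. Lemma~\ref{lem:cycle} gives $W_t\le\chi$. Concatenating shift sequences gives $W_{t+t'}\le W_tW_{t'}$, so the limit exists. Lemma~\ref{lem:sandwich} turns an upper bound on $\|\op T_{[t]}\|$ into one on the error. Our lower bounds on $W_t$ will come from the actual errors $\|\Xs-X_t\|/\|\Xs\|$.

We use Zolotarev's classical result in the form of \cite[Section~3]{BT}; see also \cite{Wach}. For every $p\ge1$ there are $\gamma_1,\dots,\gamma_p\in[1,\kappa]$ with
\begin{equation}\label{eq:zolo}
\max_{1\le a\le\kappa}\ \prod_{j=1}^p\Big(\frac{\gamma_j-a}{\gamma_j+a}\Big)^2\le4\exp\Big(-\frac{\pi^2p}{\log(4\kappa)}\Big).
\end{equation}

\begin{theorem}[Worst-case exponent for symmetric drifts]\label{thm:law}
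\leavevmode
\begin{enumerate}
\item Uniformly for $\kappa\ge2$, $0<\theta<1$ and $\chi\ge1$,
\[
\sigma(\kappa,\theta,\chi)\asymp\frac{\log(1/\theta)}{\log\kappa\,\log(\ee\chi/\theta)} .
\]
The same estimate holds for $-\log\sup_{\mathcal E(\kappa,\theta,\chi)}\varrho$.
\item For fixed $\theta\in(0,1)$, as $\kappa\to\infty$ and $\chi\to\infty$,
\[
\sigma(\kappa,\theta,\chi)=(1+o(1))\,\frac{\pi^2\log(1/\theta)}{\log\kappa\,\log\chi}.
\]
\end{enumerate}
In both items the lower estimate of the exponent is achieved by periodic real shifts that depend only on $\kappa$, $\theta$ and $\chi$.
\end{theorem}

\begin{proof}
Write $\sigma=\sigma(\kappa,\theta,\chi)$ and $\sigma'=-\log\sup\varrho$.

We start with the good shifts. For $0<\delta<1$ let
\[
p=\big\lceil\pi^{-2}\log(4\kappa)\log(4\chi/\delta)\big\rceil ,
\]
and repeat the shifts of \eqref{eq:zolo} periodically. Since $M$ is symmetric, $\|K_{[p]}\|^2\le\delta/\chi$, and so $K_{[p]}^*SK_{[p]}\preceq\delta S$. Lemma~\ref{lem:cycle} gives
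\[
\|\op T_{[t]}\|\le\|\op T_{[t]}(S)\|\le\chi\big(\theta+(1-\theta)\delta\big)^{\lfloor t/p\rfloor}.
\]
Together with Lemma~\ref{lem:sandwich}, this yields
\begin{equation}\label{eq:low}
\sigma,\ \sigma'\ \ge\ -\frac1p\log\big(\theta+(1-\theta)\delta\big).
\end{equation}

Next come the hard equations. Let $n\to\infty$ in Theorem~\ref{thm:coercive}(2), and use $\arcsin z\le\pi z/2$ on $[0,1]$. This gives
\begin{equation}\label{eq:up1}
\sigma,\ \sigma'\ \le\ \frac{\pi^2(1-\theta)}{\log\kappa}\ \le\ \frac{\pi^2\min\{1,\log(1/\theta)\}}{\log\kappa}.
\end{equation}

For $\chi\ge\ee^\pi$ we use Section~\ref{sec:general}. Put $\tau=\pi^2/\log\chi\le\pi$ and
\[
d=\Big\lfloor\frac{\log\kappa}\tau\Big\rfloor+1>\frac{\log\kappa\,\log\chi}{\pi^2}.
\]
For $1\le i\le d$ let $a_i=\ee^{(i-1)\tau}\in[1,\kappa]$ and $v_i=\sqrt{2a_i}$, and let $M=-\diag(a_i)$. The Gramian $S=\op L^{-1}(vv^{\T})$ has the entries
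\[
\frac{2\sqrt{a_ia_j}}{a_i+a_j}=\sech\frac{(i-j)\tau}2 .
\]
It is a Toeplitz matrix, so its eigenvalues lie between the extreme values of its symbol. The Fourier transform of $\sech(x/2)$ is $2\pi\sech(\pi\omega)$. By Poisson summation, the symbol is
\[
\sum_{k\in\mathbb Z}\sech(k\tau/2)\,\ee^{\mathrm ik\phi}=\frac{2\pi}\tau\sum_{j\in\mathbb Z}\sech\frac{\pi(\phi+2\pi j)}\tau,\qquad|\phi|\le\pi .
\]
The left side is at most $1+2\pi/\tau$ by \eqref{eq:lattice}. The term $j=0$ shows that the right side is at least $(2\pi/\tau)\sech(\pi^2/\tau)$. Therefore the condition number of $S$ is at most
\[
\Big(1+\frac\tau{2\pi}\Big)\cosh(\log\chi)\le\frac34\Big(\chi+\frac1\chi\Big)\le\chi .
\]

So the equations of Theorems~\ref{thm:same} and~\ref{thm:exact}, built from this $M$ and $v$, belong to $\mathcal E(\kappa,\theta,\chi)$. For them $\|\op T_{[t]}\|\ge\|\Xs-X_t\|/\|\Xs\|\ge e_t/\chi$. Theorem~\ref{thm:exact} with $T=t$ and $\eta\to0$ gives $W_t\ge\theta^{\lfloor t/d\rfloor}/\chi$. Theorem~\ref{thm:same} gives $\sup\varrho\ge\theta^{2/(d+1)}$. Hence
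\begin{equation}\label{eq:up2}
\sigma,\ \tfrac12\sigma'\ \le\ \frac{\pi^2\log(1/\theta)}{\log\kappa\,\log\chi}\qquad(\chi\ge\ee^\pi).
\end{equation}

It remains to combine the bounds. For item 1 take $\delta=\theta/2$. Then $\theta+(1-\theta)\delta=\theta(3-\theta)/2\le\sqrt\theta$, because $z(3-z^2)\le2$ on $[0,1]$. Also $p=O(\log\kappa\,\log(\ee\chi/\theta))$ for $\kappa\ge2$. So \eqref{eq:low} gives the lower estimate. For the upper estimate, note that
\[
\log(\ee\chi/\theta)\asymp\max\{1,\log(1/\theta),\log\chi\}.
\]
Use \eqref{eq:up2} if $\log\chi\ge\pi\max\{1,\log(1/\theta)\}$, and \eqref{eq:up1} otherwise.

For item 2 take $\delta=1/\log\chi$. Then $p=(1+o(1))\pi^{-2}\log\kappa\,\log\chi$, so \eqref{eq:low} matches the bound on $\sigma$ in \eqref{eq:up2}.
\end{proof}

For example, if $\theta=1/2$ and $\chi=\kappa$, the worst-case cost of a digit is of order $\log^2\kappa$ steps. Without noise, \eqref{eq:zolo} gives $O(\log\kappa)$ steps per digit, and the conditioning of $\Xs$ has no effect on the rate.

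\section{Concluding Remarks}\label{sec:concl}

The M\"obius transformation of \cite{GL} has the same algebraic form with and without noise, but its shifts are much less powerful with noise. In the worst cases considered here, no strategy is essentially better than repeating a complete deterministic shift cycle and gaining one factor $\theta$ per cycle. This holds exactly in Theorem~\ref{thm:exact}, and to leading order in Theorem~\ref{thm:law}(2).

The lower bounds apply to the iteration \eqref{eq:iter}. They therefore cover the fixed point and doubling iterations for SCAREs in \cite{GL}, the untruncated method of \cite{GLradi}, and the plain ADI iteration of \cite{Damm08,BB}. They do not cover methods that also project or form linear combinations of iterates, such as Krylov methods with an ADI preconditioner.

Two constants remain undetermined. For coercive noise and fixed $\theta$, Theorem~\ref{thm:coercive} leaves the gap between $4(1-\theta)$ and $4\arccos^2\sqrt\theta$. In Theorem~\ref{thm:law}(2) the hard equation depends on the horizon. For a single equation and $t\to\infty$, bound \eqref{eq:up2} fixes the leading constant only within a factor of two.

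\end{document}
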